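# Learning Directed Transmission among Wright–Fisher Compositional Nodes from a Single Snapshot

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-site microbiome studies sequence several communities once per subject and ask which community seeds which. A recent graphical model describes each composition by a mixture of a baseline and a stochastic transformation of its parent. Imposed on conditional means, this mixture does not determine edge directions. We show that it does when it describes immigration into communities with Wright–Fisher noise, positive baselines and bounded rates. As the sequencing depth grows, the count distribution at one time identifies every transmission matrix between observed nodes, up to a matrix with identical columns. The result allows feedback, arbitrary initial conditions, hidden confounding of growth rates, unsampled donors and bounded multiplicative measurement bias, and it has no exceptional parameter values. When donors are observed, counts are unbiased and in-degrees are bounded, a linear program comparing singleton counts with zero counts recovers the graph. For edges of strength $\Delta$ and baselines at most $\beta$, it needs $\Delta^{-(2+\beta)}$ subjects and $\Delta^{-1}$ reads per node, up to logarithmic factors. We prove that the first exponent is optimal, and that the second is optimal among procedures using polynomially many subjects.

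## 1 Introduction

Sequencing a microbial community yields a vector of counts that reflects relative abundances and contains many zeros. When several body sites are sampled in each subject, the scientific interest often lies in the movement of organisms between them. Two sites may resemble each other because the first seeds the second, because the second seeds the first, or because an unsampled site seeds both. They may also exchange nothing and respond to the same diet or immune state. The last possibility is a form of the confounding between contagion and shared traits discussed by Shalizi and Thomas (2011).

Zhang, Mallick and Ni (2026) posed this problem as structure learning with one composition per node. Building on Fiksel et al. (2022), they take the conditional mean of a child to be $\omega_0\boldsymbol\eta_j+\omega_1\mathbf M_{jk}\mathbf X_k$, where $\mathbf M_{jk}$ is column-stochastic. Their Proposition 1 states that a directed tree is identifiable if no transition matrix has all columns equal. That statement needs a further assumption. Let two compositions with two parts each be uniform on the vertices of the simplex and agree with probability $3/4$. The model holds in both directions with $\mathbf M=\mathbf I$ and $\omega_1=1/2$, and by symmetry the two trees have the same population score. Their consistency theorem avoids this example by assuming that true edges have larger signals than false ones.

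A second literature treats a cross-section as one observation of a stochastic process. For stationary Gaussian processes, Dettling et al. (2023) identify the drift given the noise covariance and a graph without two-cycles. Recke and Hansen (2026) obtain generic identifiability of linear drifts, up to scale, under non-Gaussian Lévy noise. Garcez Vicente and Salehkaleybar (2026) give graphical conditions for generic identifiability with reciprocal edges and latent variables, and Schwank and Drton (2026a,b) study nonparametric drifts. These results assume equilibrium, while Guan et al. (2024) use several sampling times. Ni (2026) lists non-scalar nodes, and the combination of discrete data, feedback and hidden confounding, as open directions.

Communities have a feature that these analyses do not use. Growth multiplies the abundance of a taxon, whereas immigration adds to it. Close to extinction, the distribution is therefore governed by immigration and demographic noise. The resulting power law goes back to Feller (1951). For smooth multivariate Markov diffusions, it appears in the heat kernel estimates of Epstein and Mazzeo (2014), which are the closest mathematical precedent for our identification formula. In genetics, Slatkin (1985) used rare alleles to measure gene flow, and Messer (2009) used their insensitivity to selection to estimate mutation rates. Unsampled populations are known to distort estimates of migration (Slatkin, 2005).

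Turning this observation into structure learning raises three difficulties. With hidden confounders, the observed process is not Markov and its coefficients have no smoothness. Conditioning on a zero count changes the distribution of the donors, and could remove the variation needed to tell them apart. Finally, deeper sequencing reaches closer to extinction but leaves fewer zeros.

In this paper, we place the mixture of Zhang et al. in the immigration term of a Wright–Fisher model and leave the growth rates unspecified, apart from a bound. We prove three results.

1. In the limit of deep sequencing, all transmission between observed nodes is identifiable, even with hidden nodes and bounded multiplicative bias (Theorem 1). The non-degeneracy condition of Zhang et al. becomes necessary and sufficient for an edge to be detectable, on every directed graph.
2. With observed donors, unbiased counts and bounded in-degree, a linear program estimates the transmission matrices at a polynomial rate (Theorem 2). It needs no faithfulness or eigenvalue assumption.
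3. The exponents in its requirements on subjects and depth are optimal, the latter for polynomial sample sizes (Theorem 3).

To our knowledge, no earlier result identifies a directed network from one sampling time at every parameter value while allowing feedback, non-stationarity and hidden nodes together. The conclusions rely on the form of the noise, so they do not contain the results above as special cases.

Section 2 gives the model and the theorems, Section 3 the algorithm, and Section 4 a discussion. Complete proofs are in Appendices A–D.

## 2 Method

### 2.1 Proposed Model

Let $V=\{1,\dots,p\}$ index the nodes, of which a subset $O$ is observed. Node $j$ has $d_j$ parts, where $2\le d_j\le d$. Its composition at time $t\in[0,1]$ is $\mathbf X_j(t)=(X_{ja}(t))_a\in\mathcal S^{d_j-1}$. Each subject is sampled once, at time $1$.

Part $a$ enters node $j$ at the scaled immigration rate

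$$
\alpha_{ja}(\mathbf x)=\beta_{ja}+\sum_{k\ne j}\sum_b A_{jk}(a,b)\,x_{kb}. \tag{1}
$$

This includes $\boldsymbol\alpha_j=\nu_j(\omega_0\boldsymbol\eta_j+\sum_k\omega_k\mathbf M_{jk}\mathbf x_k)$, the mixture of Zhang et al. with any number of parents and total inflow $\nu_j$. Since $\sum_bx_{kb}=1$, a constant can be moved from a row of $\mathbf A_{jk}$ to the baseline. We remove this redundancy by requiring that **every row of every $\mathbf A_{jk}$ has minimum zero**.

**Definition 1 (Transmission Graph).** There is an edge $k\to j$ if $\mathbf A_{jk}\neq0$. Its *strength* is the largest entry of $\mathbf A_{jk}$. Cycles, including two-cycles, are allowed.

**Assumption 1 (Dynamics and Boundedness).** The process $\mathbf X$ is continuous and adapted to a filtration $(\mathcal F_t)$. For continuous martingales $W_{ja}$,

$$
dX_{ja}=\{\gamma_j\alpha_{ja}(\mathbf X)+X_{ja}\,r_{ja}(t)\}\,dt+dW_{ja}, \tag{2}
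$$

$$
\frac{d\langle W_{ja},W_{kb}\rangle}{dt}
=2\gamma_j1_{\{j=k\}}X_{ja}\big(1_{\{a=b\}}-X_{kb}\big)+X_{ja}X_{kb}\,\sigma_{ja,kb}(t). \tag{3}
$$

The processes $r$ and $\sigma$ are progressively measurable, and the matrix $\sigma(t)$ is positive semidefinite. For some $K\ge1$, the constants $\gamma_j$ and all values of $\alpha_{ja}$ on the product of simplices lie in $[1/K,K]$, and $|r_{ja}|,|\sigma_{ja,kb}|\le K$.

The first term in (3) is Wright–Fisher noise with turnover rate $\gamma_j$. The second is environmental noise, which may be correlated across nodes. The neutral community model (Sloan et al., 2006) has $\sigma=0$ and $r_{ja}=-\gamma_j\sum_b\alpha_{jb}$. Selection with fitnesses $f_{ja}$ adds $f_{ja}-\sum_bf_{jb}X_{jb}$ to $r_{ja}$.

The growth rates may depend on all nodes, on their histories, and on any hidden variables in $\mathcal F_t$. The law of $\mathbf X(0)$ is arbitrary. The bound $K$ need not be known.

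**Assumption 2 (Sequencing).** There are random efficiencies $\phi_{ja}\in[1/K,K]$, with any dependence on each other and on $\mathbf X$. Given these and $\mathbf X$, the counts at depth $N$ are independent, with
$$Y_{ja}\sim\mathrm{Poisson}\{N\phi_{ja}X_{ja}(1)\},\qquad j\in O.$$

The efficiencies cover the multiplicative taxonomic bias of McLaren et al. (2019), including its renormalization, as well as bounded variation in library size.

### 2.2 Identifiability

Fix an observed node $j$ and one of its parts $a$. Choose a part $c_k$ at every other observed node. Consider the probability that $a$ is undetected at $j$ while each $c_k$ dominates its own node:

$$
\pi_N(\mathbf c)=\Pr\Big(Y_{ja}=0,\ \ \sum_{b\ne c_k}Y_{kb}\le N(\log N)^{-1/4}\ \text{ for all }k\in O\setminus\{j\}\Big).
$$

**Theorem 1 (Identifiability with Feedback and Hidden Nodes).** *Under Assumptions 1 and 2, there is a constant $C=C(K,d,p)$ such that, for all $N\ge C$,*

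$$
\Big|-\frac{\log\pi_N(\mathbf c)}{\log N}-\beta_{ja}-\sum_{k\in O\setminus\{j\}}A_{jk}(a,c_k)\Big|\le\frac{C}{(\log N)^{1/4}}. \tag{4}
$$

*Consequently, if two such models have the same count distributions on $O$ along a sequence of depths tending to infinity, then they have the same $\beta_{ja}$ and $\mathbf A_{jk}$ for all $j,k\in O$. The two models may have different numbers of hidden nodes.*

Taking $\phi\equiv1$ shows that the law of the compositions $(\mathbf X_j(1))_{j\in O}$ also determines these parameters.

The proof examines the last $(\log N)^{-2}$ units of time. During this window the donors barely move, and driving $X_{ja}$ below $1/N$ has probability about $N^{-\alpha_{ja}}$. Placing the donors near any prescribed vertices beforehand costs only a power of $\log N$. The exponent is therefore attained when hidden donors supply almost none of part $a$, so they disappear from (4). In particular, (4) distinguishes a direct edge from a path through an unsampled node. The details are in Appendices A and B.

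**Remark 1 (Sharpness).** For $\omega_k>0$, we have $\mathbf A_{jk}\ne0$ exactly when the columns of $\mathbf M_{jk}$ are not all equal. If they are equal, the term is part of the baseline and no data can reveal it. The restriction to transmission is also necessary: mutual influence through the growth rates can leave a snapshot identical to that of independent nodes (Appendix D).

### 2.3 Estimation Theories

#### 2.3.1 Finite-Sample Guarantee

Formula (4) converges slowly and uses extreme compositions. When the donors are observed, there is a much more efficient route.

**Assumption 3 (IID Sampling with Observed Donors).** We have $O=V$ and $\phi\equiv1$, and each node has at most $s$ parents. The data are the counts of $n$ independent, identically distributed subjects.

Hidden confounders may still act through $r$, $\sigma$ and $\mathbf X(0)$. Write $\boldsymbol\theta_{ja}=(\beta_{ja},(A_{jk}(a,\cdot))_{k\ne j})$, and let $\widehat{\boldsymbol\theta}_{ja}$ be the output of Algorithm 1 in Section 3.

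**Theorem 2 (Finite-Sample Estimation).** *Under Assumptions 1–3, there is a constant $C=C(K,d,s)$ with the following property. For $n,N\ge3$, put*

$$
\varepsilon_{ja}=(\log n)^C\Big\{\frac{\log(np)}{n}\Big\}^{1/(2+\beta_{ja})}+\frac{(\log N)^C}{N}.
$$

*With probability at least $1-1/(np)$, we have $\|\widehat{\boldsymbol\theta}_{ja}-\boldsymbol\theta_{ja}\|_1\le\varepsilon_{ja}$ for every $(j,a)$ with $\varepsilon_{ja}\le1$.*

The proof has two main steps. First, for affine functions $g$ of the other nodes with bounded coefficient $\ell_1$ norm,

$$
\mathbb E\big[\{1_{\{Y_{ja}=1\}}-\alpha_{ja}(\mathbf X(1))1_{\{Y_{ja}=0\}}\}\,g(\mathbf X(1))\big]
=\Pr(Y_{ja}=0)\cdot O\Big(\frac{\log^4N}{N}\Big). \tag{5}
$$

In this averaged sense, the odds of a singleton against a zero equal the immigration rate, whatever the growth rates are. Second, the donors retain enough variation among subjects with a zero count for (5) to be inverted. Appendix C gives the details.

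Choosing $n$ and $N$ so that every $\varepsilon_{ja}<\Delta/2$ gives the following consequence.

**Corollary 1 (Structure Recovery).** *Under Assumptions 1–3, suppose that all baselines are at most $\beta\le K$ and all edges have strength at least $\Delta\in(0,1]$. There is $C=C(K,d,s)$ such that, if $n,N\geq3$ and*

$$
n\ge\Delta^{-(2+\beta)}\log(np)(\log n)^C,\qquad N\ge\Delta^{-1}(\log N)^C,
$$

*then keeping the edges of estimated strength above $\Delta/2$ recovers the transmission graph with probability at least $1-1/(np)$.*

**Remark 2 (Zero Inflation Helps).** Appendix C shows that $\Pr(Y_{ja}=0)$ equals $N^{-\beta_{ja}}$ up to logarithmic factors. A small baseline thus makes zeros persist under deep sequencing, and it also brings the rate in Theorem 2 close to $n^{-1/2}$.

#### 2.3.2 Optimality

**Theorem 3 (Lower Bounds on Subjects and Depth).** *For every $\beta>0$ there is $K_0$ with the following property. For every integer $m\ge1$ there are $C,\Delta_0>0$ such that, for $0<\Delta\le\Delta_0$, there exist three models with two nodes of two parts each for which:*

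1. *Assumptions 1–3 hold with $K=K_0$ and $s=1$, and all baselines equal $\beta$;*
2. *the graphs are the empty graph, the edge $1\to2$ and the edge $2\to1$, each edge having matrix $\Delta\mathbf I$;*
3. *for all $n$ and $N$, the total variation distance between any two of the laws of the data is at most*
$$
C\min\big\{(n\Delta^{2+\beta})^{1/2},\ n(N\Delta)^m\big\}.
$$

For $K\ge K_0$, detecting or orienting an edge with error probability at most $1/3$ therefore requires $n\ge c\Delta^{-(2+\beta)}$ at any depth. Since $m$ is arbitrary, it also requires $N\ge\Delta^{-1+o(1)}$ whenever $n$ is polynomial in $1/\Delta$. Both exponents match Corollary 1.

The proof, in Appendix D, constructs bounded growth rates that conceal the edge except at abundances of order $\Delta$.

## 3 Structure Learning Algorithm

### 3.1 Depth Selection via Thinning

Retaining each read independently with probability $N'/N$ produces data at depth $N'\le N$. Let $n_0(N')$ be the number of subjects whose thinned count at $(j,a)$ is zero. Up to logarithms, the relative bias in (5) is $1/N'$ and the relative sampling error is $n_0(N')^{-1/2}$. The algorithm balances the two.

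### 3.2 Parameter Estimation via Linear Programming

At the selected depth, we solve the empirical version of (5) by a grouped Dantzig selector (Candès and Tao, 2007). The comparison of adjacent count frequencies follows Good (1953) and Robbins (1956).

**Algorithm 1 (Singleton–Zero Regression).** For each node $j$ and part $a$:

1. Thin the data to each depth $N'\in\{N,N/2,N/4,\dots\}\cap[3,\sqrt n]$.
2. Let $\widehat N$ be the largest of these with $n_0(N')\ge N'^2\log(np)$. Denote the thinned counts of subject $i$ at this depth by $Y^i$.
3. Form $\mathbf Z^i=(1,(\min\{Y^i_{kb}/\widehat N,2\})_{k\ne j,b})$ and
$$
\mathbf S(\boldsymbol\theta)=\frac1n\sum_{i=1}^n\mathbf Z^i\big\{1_{\{Y^i_{ja}=1\}}-1_{\{Y^i_{ja}=0\}}\,\boldsymbol\theta^\top\mathbf Z^i\big\}.
$$
4. Return a minimizer of $\sum_{k\ne j}\max_b\theta_{kb}$ subject to
$$
\boldsymbol\theta\ge0,\qquad\|\mathbf S(\boldsymbol\theta)\|_\infty\le\frac{n_0(\widehat N)}{n}\cdot\frac{\log^5\widehat N}{\widehat N}.
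$$

If no depth qualifies or the constraints are infeasible, return zero.

The procedure solves at most $pd$ linear programs, each with $O(pd)$ variables and constraints. It does not search over graphs or fit growth rates, and it uses neither $K$, $s$ nor the baselines.

## 4 Discussion

Under Wright–Fisher noise with bounded rates and positive baselines, one sampling time determines which observed community seeds which. The information lies in the lowest counts, where immigration separates from growth and from everything that acts through growth.

The results have limits. The diffusion model must hold down to abundances of order $1/N$, so communities must be large relative to the depth used. The zeros are sampling zeros, because every part has positive immigration. Additive errors, such as contamination between samples, fall outside Assumption 2 and could imitate transmission. The logarithmic factors are not optimized, and we have not evaluated the algorithm on data.

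Two questions remain open. One is the optimal rate with unsampled donors, for which Theorem 1 gives only logarithmic accuracy. The other is the extension to zero baselines, where a part can be truly absent.

## Appendix A: Auxiliary Results

Positive constants $c,C$ and the constants in $O(\cdot)$ may change from line to line. They depend only on $K$ and $d$ unless stated otherwise. The depth $N$ is assumed larger than such a constant.

For continuous semimartingales, $\mathcal DF$ denotes the drift rate and $Q(F,G)=d\langle F,G\rangle/dt$. Whenever we take expectations in Itô's formula, the quadratic variations are bounded, so the local martingales are martingales.

For an affine function $g(\mathbf x)=g_0+\sum g_{kb}x_{kb}$, let $\|g\|$ be the $\ell_1$ norm of its coefficients. We also write $g$ for the process $g(\mathbf X(t))$. Since $\beta_{ja}+\sum_k\max_bA_{jk}(a,b)\le K$, we have $\|\alpha_{ja}\|\le dK$. Assumption 1 gives

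$$
\begin{gathered}
Q(X_{ja},X_{kb})=2\gamma_jX_{ja}1_{\{(j,a)=(k,b)\}}+O(X_{ja}X_{kb}),\\
|\mathcal Dg|\le C\|g\|,\qquad|Q(X_{kb},g)|\le CX_{kb}\|g\|.
\end{gathered} \tag{6}
$$

Because $\sigma$ is positive semidefinite,

$$
Q(g,g)\ge\sum_k\gamma_k\sum_{b,b'}X_{kb}X_{kb'}(g_{kb}-g_{kb'})^2. \tag{7}
$$

**Lemma 1 (Product Moments).** *Let $\xi_1,\dots,\xi_m$ be continuous $[0,1]$-valued semimartingales with bounded drift and covariation rates. Suppose that after time $t_*$ we have $\mathcal D\xi_i\ge c_0-R\xi_i$, and $|Q(\xi_i,\xi_l)|\le R\xi_i\xi_l$ for $i\ne l$, where $c_0,R>0$. Then*
$$\mathbb E\prod_i\xi_i(t_*+t)\ge(c_0t)^me^{-m^2Rt}.$$

*Proof.* Put $P_I(t)=e^{m^2Rt}\,\mathbb E\prod_{i\in I}\xi_i(t_*+t)$. Itô's formula gives $P_I'\ge c_0\sum_{i\in I}P_{I\setminus\{i\}}$ almost everywhere. Since $P_\emptyset\ge1$, induction gives $P_I(t)\ge(c_0t)^{|I|}$. ∎

The next lemma uses a moving barrier of the kind employed by Krylov and Safonov (1980).

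**Lemma 2 (Mass near Vertices).** *Choose one part $c_k$ at each node of a set $J$. There is $C=C(K,d,|J|)$ such that, for $t\in[1/2,1]$ and $0<\delta\le1/2$,*
$$\Pr\{X_{kc_k}(t)\ge1-\delta\text{ for all }k\in J\}\ge\delta^C.$$

*Proof.* Constants here may depend on $|J|$. Put $y_k=1-X_{kc_k}$ and $t_*=t-1/4$. Lemma 1, applied on $[t_*-1/4,t_*]$, gives $\mathbb E\prod_kX_{kc_k}(t_*)\ge3c_1$ for a constant $c_1\in(0,1/3]$. Hence, with probability at least $c_1$, all $y_k(t_*)\le1-2c_1$.

Let $\rho$ decrease linearly from $1-c_1$ at time $t_*$ to $\delta$ at time $t$, so that $2/3\le|\rho'|\le4$. For an integer $R\ge3$, set
$$v_k=1-y_k/\rho,\qquad\Phi=\prod_{k\in J}(v_k)_+^R.$$
The drift of $\Phi$ vanishes where $\Phi=0$. Elsewhere,

$$
\frac{\mathcal D\Phi}{\Phi}=R\sum_k\Big\{\frac{\mathcal Dv_k}{v_k}-\frac{Q(v_k,v_k)}{2v_k^2}\Big\}+\frac{R^2}2\sum_{k,l}\frac{Q(v_k,v_l)}{v_kv_l}.
$$

On this set, $\mathcal Dv_k\ge-C/\rho$ and $1-y_k\ge c_1$. Writing $y_k=\sum_{b\ne c_k}X_{kb}$ in (6) gives $Q(y_k,y_k)\le Cy_k$. By (7), the matrix $(Q(y_k,y_l))$ dominates $\mathrm{diag}\{2\gamma_ky_k(1-y_k)\}$. Therefore

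$$
\frac{\mathcal D\Phi}{\Phi}\ge\frac R\rho\sum_k\Big\{(cR-C)\frac{1-v_k}{v_k^2}-\frac C{v_k}\Big\}.
$$

Fix $R$ with $cR-C\ge1$. Each summand is then bounded below on $(0,1]$, so $\mathcal D\Phi\ge-C\Phi/\rho$. Integration gives $\mathbb E\Phi(t)\ge\delta^C\,\mathbb E\Phi(t_*)$, and $\mathbb E\Phi(t_*)\ge c_1^{1+R|J|}$. Finally, $\Phi(t)$ is at most the indicator of the required event. The constant factor is absorbed in the exponent because $\delta\le1/2$. ∎

Now fix $(j,a)$. Write $x_t=X_{ja}(t)$, $\alpha_t=\alpha_{ja}(\mathbf X(t))$ and $\gamma=\gamma_j$. Put
$$L=\log N,\qquad\tau=L^{-2},\qquad t_0=1-\tau.$$
For $t\in[t_0,1]$, define

$$
\lambda_t=\frac N{1+\gamma N(1-t)},\qquad\ell_t=\log\frac N{\lambda_t},\qquad u_t=\lambda_tx_t,\qquad H_t=e^{-u_t-\ell_t\alpha_t},
$$

and let $h=\mathbb EH_{t_0}$. Then
$$\lambda'=\gamma\lambda^2,\quad\ell'=-\gamma\lambda,\quad cL^2\le\lambda_{t_0}\le KL^2,\quad0\le\ell\le L,\quad H_1=e^{-Nx_1}.$$
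For a branching diffusion with constant immigration, $H$ is the classical Laplace transform martingale (Kawazu and Watanabe, 1971). The next lemma controls its departure from a martingale under Assumption 1.

**Lemma 3 (Conditioning on a Zero).** *There is a probability measure $\widetilde\Pr$, with expectation $\widetilde{\mathbb E}$, such that the following hold.*

*(a) On $\mathcal F_{t_0}$, its density is $H_{t_0}/h$. On $[t_0,1]$, covariations are unchanged, and for $k\ne j$ the drift of $X_{kb}$ changes by at most $CLX_{kb}$.*

*(b) We have $h\ge N^{-K-1}$. For every random variable $F\in[0,1]$,*
$$
ch\,\widetilde{\mathbb E}F-N^{-K-3}\le\mathbb E[e^{-Nx_1}F]\le Ch\,\widetilde{\mathbb E}F+N^{-K-3}.
$$

*(c) For every affine function $g$ of the nodes other than $j$,*
$$
\big|\mathbb E[(Nx_1-\alpha_1)e^{-Nx_1}g(\mathbf X(1))]\big|\le C\|g\|\,hL^4/N.
$$

*Proof.* Lemma 2 with $J=\{j\}$ and $c_j\ne a$ gives $\Pr(x_{t_0}\le\tau)\ge L^{-C}$. On that event, $H_{t_0}\ge e^{-K}N^{-K}$. This proves $h\ge N^{-K-1}$.

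*Step 1: localization.* By (2) and (6),

$$
\mathcal Du=\gamma\lambda(u+\alpha)+O(u),\qquad Q(u,u)=2\gamma\lambda u+O(u^2),\qquad Q(u,g)=O(u\|g\|). \tag{8}
$$

Since $u\le\lambda$, a small constant $\kappa\in(0,1/2]$ satisfies
$$\mathcal De^{-\kappa u}\le\kappa ue^{-\kappa u}(-\gamma\lambda+C+C\kappa\lambda)\le0.$$
Thus $e^{-\kappa u}$ is a supermartingale on $[t_0,1]$.

Let $\Lambda=(K+4)/\kappa$. Let $\zeta$ be the first time in $[t_0,1]$ at which $u\ge\Lambda L$, with $\zeta=1$ if there is none. Put $B=\{u_\zeta\ge\Lambda L\}$, so that $\zeta=1$ outside $B$. Since $(1+u)H\le Ce^{-\kappa u}$, optional stopping gives

$$
\mathbb E\big[\{(1+u_\zeta)H_\zeta+(1+u_1)H_1\}1_B\big]\le CN^{-K-4}\le N^{-K-3}\le hN^{-2}. \tag{9}
$$

*Step 2: change of measure.* Let $G=\log H$. Before $\zeta$ we have $u=O(L)$. In the drift of $G$, the term $\gamma\lambda\alpha$ of (8) cancels against $\ell'\alpha$. Hence

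$$
\mathcal DG=-\gamma\lambda u+O(L),\qquad Q(G,G)=2\gamma\lambda u+O(L^2),
$$

and so

$$
\mathcal DH/H=\mathcal DG+\tfrac12Q(G,G)=O(L^2). \tag{10}
$$

Let $\mathcal E_t$ be the stochastic exponential of the martingale part of $G$, started at $t_0$ and stopped at $\zeta$. That martingale has bounded quadratic variation, so $\mathcal E$ is a martingale. Since $L^2\tau=1$, equation (10) gives

$$
H_{t\wedge\zeta}=H_{t_0}\,\mathcal E_t\,e^{O(1)}. \tag{11}
$$

Define $\widetilde\Pr$ by the density $H_{t_0}\mathcal E_1/h$. Part (b) follows from (9) and (11). By Girsanov's theorem, the drift of $X_{kb}$ changes by $Q(X_{kb},G)1_{\{t<\zeta\}}$. For $k\ne j$, (6) bounds this by $C(u+\ell)X_{kb}1_{\{t<\zeta\}}\le CLX_{kb}$. This proves (a).

*Step 3: singletons.* Assume $\|g\|\le1$ and put $\xi=u-\alpha$. Before $\zeta$,

$$
\xi=O(L),\qquad\mathcal D\xi=\gamma\lambda(u+\alpha)+O(L),\qquad Q(\xi,G)=-2\gamma\lambda u+O(L^2).
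$$

Together with (10), these give $\mathcal D(\xi H)=H\{-\gamma\lambda\xi+O(L^3)\}$. Because $\lambda'=\gamma\lambda^2$, multiplication by $\lambda$ cancels the leading term. Moreover, $Q(\xi,g)$ and $Q(G,g)$ are $O(L)$. The process $\Psi=\lambda\xi Hg$ therefore has drift $\lambda H\cdot O(L^3)$ before $\zeta$.

By (11), $\mathbb EH_{t\wedge\zeta}\le Ch$. Also $\int_{t_0}^1\lambda\,dt=\ell_{t_0}/\gamma\le KL$. Thus
$$|\mathbb E\Psi_\zeta-\mathbb E\Psi_{t_0}|\le ChL^4.$$
Splitting according to whether $u_{t_0}<\Lambda L$ and using (9) gives $|\mathbb E\Psi_{t_0}|\le ChL^3$. Again by (9), $|\mathbb E\Psi_1-\mathbb E\Psi_\zeta|\le Ch/N$. Since $\Psi_1=N(Nx_1-\alpha_1)e^{-Nx_1}g(\mathbf X(1))$, part (c) follows. ∎

## Appendix B: Proof of Theorem 1

Constants here may also depend on $p$. Put

$$
\alpha^*=\beta_{ja}+\sum_{k\in O\setminus\{j\}}A_{jk}(a,c_k),\qquad U_w=\{\mathbf x:x_{kc_k}\ge1-w\text{ for all }k\in O\setminus\{j\}\}.
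$$

Note that $\alpha^*\le K$. We first show that, for $w$ between two constant multiples of $L^{-1/4}$,

$$
\log\mathbb E\big[e^{-Nx_1}1_{\{\mathbf X(1)\in U_w\}}\big]=-\alpha^*L+O(L^{3/4}). \tag{12}
$$

Under $\widetilde\Pr$, each coordinate outside node $j$ accumulates drift at most $C/L$ and quadratic variation at most $C\tau$ during $[t_0,1]$. Apply the exponential martingale inequality conditionally on $\mathcal F_{t_0}$. The probability that any such coordinate moves by more than $w/2$ is at most

$$
Ce^{-cw^2/\tau}\le e^{-cL^{3/2}}. \tag{13}
$$

*Upper bound.* On $U_{2w}$, nonnegativity of the matrices gives $\alpha_{ja}\ge\alpha^*-2Kw$. Lemma 3(a) and (13) yield

$$
h\,\widetilde\Pr\{\mathbf X(1)\in U_w\}\le e^{-\ell_{t_0}(\alpha^*-2Kw)}+e^{-cL^{3/2}}.
$$

Since $\ell_{t_0}=L-O(\log L)$, Lemma 3(b) gives the upper bound in (12).

*Lower bound.* Extend $\mathbf c$ to all nodes. Take $c_j\ne a$, and at each hidden node take $c_k$ with $A_{jk}(a,c_k)=0$, which exists by the normalization. By Lemma 2, with probability at least $L^{-C}$ we have $X_{kc_k}(t_0)\ge1-\tau$ for every $k\in V$.

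On this event, $u_{t_0}\le K$ and $\alpha_{t_0}\le\alpha^*+K\tau$, so $H_{t_0}\ge cN^{-\alpha^*}$. By (13), the conditional $\widetilde\Pr$-probability of $\mathbf X(1)\in U_w$ is at least $1/2$. Lemma 3(b) now bounds the expectation in (12) below by $cN^{-\alpha^*}L^{-C}-N^{-K-3}$. This proves (12).

*Passage to counts.* Let $w=L^{-1/4}$. Given the compositions and efficiencies, $\sum_{b\ne c_k}Y_{kb}$ is Poisson, with mean within a factor $K$ of $N\{1-X_{kc_k}(1)\}$. On $U_{w/(2K)}$, all these means are at most $wN/2$. Outside $U_{2Kw}$, one of them is at least $2wN$. Poisson tail bounds and conditional independence give

$$
\tfrac12\,\mathbb E\big[e^{-KNx_1}1_{\{\mathbf X(1)\in U_{w/(2K)}\}}\big]\le\pi_N(\mathbf c)\le\mathbb E\big[e^{-Nx_1/K}1_{\{\mathbf X(1)\in U_{2Kw}\}}\big]+e^{-cwN}.
$$

Applying (12) at depths $KN$ and $N/K$ proves (4).

The limit of (4) determines $\alpha^*$ for every $\mathbf c$. Its minimum over $\mathbf c$ is $\beta_{ja}$. Varying $c_k$ alone and subtracting the minimum over $c_k$ gives the row $A_{jk}(a,\cdot)$. ∎

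## Appendix C: Proof of Theorem 2

Constants here may also depend on $s$, but not on $p$. We first work at a fixed depth $N\ge N_0$, where $N_0$ is a large constant.

Let $q=\Pr(Y_{ja}=0)=\mathbb Ee^{-Nx_1}$. Lemma 3(b) gives $ch\le q\le Ch$, so Lemma 3(c) gives (5). Taking $g=1$ in (5) shows that $\Pr(Y_{ja}=1)\le Cq$. Furthermore,

$$
N^{-\beta_{ja}}L^{-C}\le q\le N^{-\beta_{ja}}L^C. \tag{14}
$$

The upper bound follows from $H_{t_0}\le(\lambda_{t_0}/N)^{\beta_{ja}}$. For the lower bound, apply Lemma 2 at time $t_0$ to $j$ and its parents, with $\delta=\tau$, $c_j\ne a$ and $A_{jk}(a,c_k)=0$. On the resulting event, $H_{t_0}\ge cN^{-\beta_{ja}}$.

Put $\overline{\mathbf X}=(1,(\mathbf X_k(1))_{k\ne j})$ and $\boldsymbol\Sigma=\mathbb E[e^{-Nx_1}\overline{\mathbf X}\,\overline{\mathbf X}^\top]$. For a vector $\mathbf v=(v_0,(\mathbf v_k)_{k\ne j})$, write
$$\operatorname{osc}(\mathbf v_k)=\max_bv_{kb}-\min_bv_{kb},\qquad D=\max_k\operatorname{osc}(\mathbf v_k).$$

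**Lemma 4 (Variation among the Zeros).** *If $\sum_k\|\mathbf v_k\|_\infty\le2sD$, then $\mathbf v^\top\boldsymbol\Sigma\mathbf v\ge cqL^{-10}\|\mathbf v\|_1^2$.*

*Proof.* Let $g$ be the affine function with coefficients $\mathbf v$. If $|v_0|\ge4sD$, then $|g|\ge|v_0|/2\ge c\|\mathbf v\|_1$ everywhere, and the claim follows. Otherwise, rescale so that $D=1$. Then $\|g\|\le C$.

Choose $k,b,b'$ with $v_{kb}-v_{kb'}=1$. By (7), $Q(g,g)\ge cX_{kb}X_{kb'}$. By Lemma 3(a), we may apply Lemma 1 under $\widetilde\Pr$ from time $t_0$, with $R=CL$. It gives $\widetilde{\mathbb E}Q(g,g)\ge c\tau^2$ on $[1-\tau/2,1]$.

Under $\widetilde\Pr$, the drift of $g$ is $O(L)$. On that interval, the function $M(t)=\widetilde{\mathbb E}g(\mathbf X(t))^2$ therefore satisfies
$$M'\ge c\tau^2-CL\sqrt M\quad\text{almost everywhere}.$$
Thus $M$ increases at rate at least $c\tau^2/2$ whenever it is below $\{c\tau^2/(2CL)\}^2$. It follows that $M(1)\ge c\min(\tau^3,\tau^4/L^2)=cL^{-10}$. Now apply Lemma 3(b) with $F=g(\mathbf X(1))^2/\|g\|^2$. Its additive error is at most $hN^{-2}$, which is negligible. ∎

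*Step 1: concentration.* Write $\boldsymbol\theta^*=\boldsymbol\theta_{ja}$ and $l=\log(np)$. At each fixed depth, define $\mathbf Z$ and $\mathbf S$ as in Algorithm 1, and put
$$\widehat{\boldsymbol\Sigma}=\frac1n\sum_i1_{\{Y^i_{ja}=0\}}\mathbf Z^i\mathbf Z^{i\top}.$$
Given $\mathbf X(1)$, the vector $\mathbf Z$ is independent of $Y_{ja}$. Its first and second moments equal $\overline{\mathbf X}$ and $\overline{\mathbf X}\,\overline{\mathbf X}^\top$ up to $O(1/N)$ in each entry, because truncation at $2$ has an exponentially small effect. With (5), this gives

$$
\|\mathbb E\mathbf S(\boldsymbol\theta^*)\|_\infty\le CqL^4/N,\qquad\|\mathbb E\widehat{\boldsymbol\Sigma}-\boldsymbol\Sigma\|_{\max}\le Cq/N. \tag{15}
$$

The quantity $n_0/n$ and all entries of $\mathbf S(\boldsymbol\theta^*)$ and $\widehat{\boldsymbol\Sigma}$ are averages of independent variables that are bounded by $C$ and have second moments at most $Cq$. Apply Bernstein's inequality, with a union bound over all $(j,a)$, all entries and all grid depths above $N_0$. With probability at least $1-1/(np)$, each average is within

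$$
C\big\{\sqrt{ql/n}+l/n\big\} \tag{16}
$$

of its mean. We work on this event.

*Step 2: the selected depth.* For a large constant $C_1$, let
$$N_*=\min\big\{N,\ (n/l)^{1/(2+\beta_{ja})}(\log n)^{-C_1}\big\}.$$
If the constant in the theorem is large enough, $\varepsilon_{ja}\le1$ implies $N_*\ge2N_0$. The grid contains a depth $N'\in[N_*/2,N_*]$. At that depth, (14) gives $nq\ge4N'^2l$, and then (16) gives $n_0(N')\ge N'^2l$. Hence $\widehat N\ge N_*/2$.

From now on, $q$, $L$ and $\boldsymbol\Sigma$ refer to depth $\widehat N$. Since $n_0\ge\widehat N^2l$, bound (16) implies $cq\le n_0/n\le Cq$, and (16) is itself at most $Cq/\widehat N$. By (15), $\boldsymbol\theta^*$ is feasible once $N_0$ is large. For $\mathbf v=\widehat{\boldsymbol\theta}-\boldsymbol\theta^*$ we have $\widehat{\boldsymbol\Sigma}\mathbf v=\mathbf S(\boldsymbol\theta^*)-\mathbf S(\widehat{\boldsymbol\theta})$. Therefore

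$$
\|\widehat{\boldsymbol\Sigma}\mathbf v\|_\infty\le CqL^5/\widehat N,\qquad\|\widehat{\boldsymbol\Sigma}-\boldsymbol\Sigma\|_{\max}\le Cq/\widehat N. \tag{17}
$$

*Step 3: inversion.* Let $m_k=\min_b\widehat\theta_{kb}\ge0$. Optimality and the normalization of $\boldsymbol\theta^*$ give
$$\sum_k\{m_k+\operatorname{osc}(\widehat{\boldsymbol\theta}_k)\}\le\sum_k\operatorname{osc}(\boldsymbol\theta^*_k).$$
For a non-parent, $\operatorname{osc}(\widehat{\boldsymbol\theta}_k)=\operatorname{osc}(\mathbf v_k)$. For a parent, $\operatorname{osc}(\widehat{\boldsymbol\theta}_k)\ge\operatorname{osc}(\boldsymbol\theta_k^*)-\operatorname{osc}(\mathbf v_k)$. Hence $\sum_k\{m_k+\operatorname{osc}(\mathbf v_k)\}\le2sD$.

Some entry of $\mathbf v_k$ is nonnegative, and some entry is at most $m_k$. Thus $\|\mathbf v_k\|_\infty\le m_k+\operatorname{osc}(\mathbf v_k)$, and Lemma 4 applies. Combining it with (17),

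$$
cL^{-10}\|\mathbf v\|_1^2\le\frac{CL^5}{\widehat N}\|\mathbf v\|_1+\frac C{\widehat N}\|\mathbf v\|_1^2.
$$

For large $N_0$, this gives $\|\mathbf v\|_1\le C(\log\widehat N)^{15}/\widehat N$. The right side is decreasing for $\widehat N\ge N_0$, and $\widehat N\ge N_*/2$. The theorem follows. ∎

## Appendix D: Proof of Theorem 3

We perturb a distribution only near the boundary, as in lower bounds for tail indices (Hall and Welsh, 1984), and then realize the perturbation by bounded growth rates.

We use the superposition principle (Figalli, 2008, Theorem 2.6; Trevisan, 2016, Theorem 2.5) in the following form. Let $\mathcal L$ be a diffusion operator on $\mathbb R^2$ with bounded Borel coefficients. Suppose a probability measure $\pi$ satisfies $\int\mathcal Lg\,d\pi=0$ for all smooth compactly supported $g$. Then the martingale problem for $\mathcal L$ has a continuous solution on $[0,1]$ whose law at every time is $\pi$.

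Constants in this appendix depend only on $\beta$, except that $C_m$ may also depend on $m$. Write $z=X_{11}$ and $x=X_{21}$, and take $\gamma_1=\gamma_2=1$ and $\sigma=0$. Let $f_0$ and $F_0$ be the $\mathrm{Beta}(\beta,\beta)$ density and distribution function. The operator
$$\mathcal G=z(1-z)\partial_z^2+\beta(1-2z)\partial_z$$
is symmetric on $C^2[0,1]$ with respect to $f_0(z)\,dz$. In the model with no edges, the two nodes are independent stationary copies of this diffusion.

*Step 1: realizing a prescribed law.* Let $F(\cdot,z)$ be a distribution function with positive density $f(\cdot,z)$ on $(0,1)$. Define

$$
b=\frac{\partial_x\{x(1-x)f\}+\mathcal GF}{f},\qquad\mathcal L=x(1-x)\partial_x^2+b\,\partial_x+\mathcal G, \tag{18}
$$

and let $\pi=f(x,z)f_0(z)\,dx\,dz$. For the $F$ constructed below, $b$ and $\mathcal GF$ are bounded, and $x(1-x)f$ vanishes at both endpoints. Integration by parts and the symmetry of $\mathcal G$ give

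$$
\int\{x(1-x)g_{xx}+bg_x\}\,d\pi=\iint(\mathcal GF)g_x\,f_0(z)\,dx\,dz=\iint F\,\partial_x(\mathcal Gg)\,f_0(z)\,dx\,dz=-\int\mathcal Gg\,d\pi.
$$

The last equality uses $\int\mathcal Gg(1,z)f_0(z)\,dz=0$. Extend the coefficients by zero outside the unit square. The superposition principle then gives a process with marginals $\pi$, which stays in the square by continuity.

We will define $F$ for $x\le1/2$, with $F=F_0$ near $1/2$, and extend it by $F(x,z)=1-F(1-x,1-z)$. Then $b(x,z)=-b(1-x,1-z)$. To obtain Assumption 1 with baselines $\beta$ and $\mathbf A_{21}=\Delta\mathbf I$, it therefore suffices to prove

$$
|b(x,z)-\beta-\Delta z|\le Cx\qquad(0<x\le1/2), \tag{19}
$$

and to define $b$ at the endpoints by continuity.

Write $F=F_0e^\psi$, $T=x\partial_x$ and $\kappa=xf_0/F_0$. The function $\kappa$ is smooth and positive on $[0,1/2]$, and $\kappa=\beta+O(x)$. We have $f=f_0e^\psi(1+T\psi/\kappa)$, and (18) becomes

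$$
b=\beta(1-2x)+(1-x)\Big\{T\psi+\frac{T^2\psi-(T\psi)(T\kappa)/\kappa}{\kappa+T\psi}\Big\}+x\,\frac{\mathcal G\psi+z(1-z)\psi_z^2}{\kappa+T\psi}. \tag{20}
$$

*Step 2: the boundary layer.* Let $\rho=B\Delta$, where $B\ge1$ will depend only on $m$ and $\beta$. Take $\Delta$ small enough that $\rho\le1/10$. Put $w=x/\rho$, $y=\log w$ and $a=\beta+\Delta z$. Let $R(y,z)$ be the polynomial of degree at most two in $y$ that solves

$$
(1+\partial_y)(1+a+\partial_y)R=-\beta(1-2z)y-\Delta z(1-z)y^2. \tag{21}
$$

On polynomials, the operator is triangular with diagonal $1+a$. Hence $R$ exists, and its coefficients and their first two $z$-derivatives are uniformly bounded.

Let $\chi$ be a smooth cutoff equal to $1$ for $w\le1$ and to $0$ for $w\ge2$. Set
$$\psi=\Delta\,\chi(w)\{zy+xR(y,z)\}\qquad(0<w\le2).$$
For $w\le1$ we have $T\psi=\Delta z+\Delta x(1+\partial_y)R$ and $T^2\psi=\Delta x(1+\partial_y)^2R$. Also $x(1+y^2)^2\le C$ there. Thus $T\psi=O(\Delta)$, so $f>0$ for small $\Delta$, and terms of size $x^2(1+y^2)^2$ are $O(x)$. Since $\kappa+T\psi=a+O\{x(1+y^2)\}$, substitution in (20) gives

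$$
b=a+\frac{\Delta x}{a}\Big\{(1+\partial_y)(1+a+\partial_y)R+\beta(1-2z)y+\Delta z(1-z)y^2\Big\}+O(x).
$$

The expression in braces vanishes by (21). This proves (19) for $x\le\rho$.

*Step 3: matching moments.* Choose smooth functions $\chi_0,\dots,\chi_{m-1}$, compactly supported in $(2,4)$, with $\int w^l\chi_i(w)\,dw=1_{\{i=l\}}$ for $0\le l<m$. Define

$$
\mu_i(z)=\int_0^2w^iF_0(\rho w)(e^\psi-1)\,dw,\qquad F=F_0-\sum_{i<m}\mu_i(z)\chi_i(w)\quad\text{for }2\rho\le x\le1/2.
$$

For $w\le2$, the function $\psi$ is bounded above, and $\psi,\psi_z,\psi_{zz}$ are $O\{\Delta(1+|y|)\}$. Hence $\mu_i$ and its first two derivatives are bounded by $C_m\Delta\rho^\beta$.

On $1\le w\le4$, the function $F_0$ is of order $\rho^\beta$. There, $\psi=\log(F/F_0)$ and its derivatives $T\psi,T^2\psi,\psi_z,\psi_{zz}$ are all bounded by $C_m\Delta$, with a constant that does not depend on $B$. Choose $B$ larger than this constant. All five quantities, and $\Delta$ itself, are then at most $\rho\le x$. For small $\Delta$, it follows that $f>0$ and that (20) implies (19), with a constant independent of $m$.

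For $4\rho\le x\le1/2$, we have $F=F_0$ and $b=\beta(1-2x)$, so (19) holds there too. This completes the model with edge $1\to2$.

By construction, $F-F_0$ vanishes at $0$ and $4\rho$, and on $[0,4\rho]$ it is orthogonal to polynomials of degree less than $m$. Integration by parts gives

$$
\int_0^{4\rho}x^i\{f(x,z)-f_0(x)\}\,dx=0\qquad(0\le i\le m). \tag{22}
$$

*Step 4: distances.* The densities $f$ and $f_0$ differ only within $4\rho$ of an endpoint. Near zero, $|f/f_0-1|\le C_m\Delta(1+|\log w|)$. By symmetry, the chi-squared divergence of $\pi$ from the law with no edges is at most

$$
C_m\Delta^2\rho^\beta\int_0^4(1+|\log w|)^2w^{\beta-1}\,dw\le C_m\Delta^{2+\beta}.
$$

The Kullback–Leibler divergence is no larger. Pinsker's inequality gives total variation at most $C_m(n\Delta^{2+\beta})^{1/2}$ for $n$ exactly observed subjects, and hence for their counts.

For the second bound, let $\mathbf k_x$ be the probability mass function of independent Poisson counts with means $Nx$ and $N(1-x)$. Then $\partial_x\mathbf k_x=N(S_1-S_2)\mathbf k_x$, where $S_i$ shifts the $i$th count by one. Thus $\|\partial_x^m\mathbf k_x\|_1\le(2N)^m$. Expand $\mathbf k_x$ to degree $m-1$ at each endpoint. By (22) and its reflection, for every $z$,

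$$
\Big\|\int_0^1\mathbf k_x\{f(x,z)-f_0(x)\}\,dx\Big\|_1\le2(8N\rho)^m.
$$

The variable $z$ has the same law in both models, and given $z$ the counts at node 1 are independent of those at node 2. The total variation distance is therefore at most $C_m(N\Delta)^m$ for one subject, and at most $C_mn(N\Delta)^m$ for $n$ subjects.

Exchanging the nodes gives the model with edge $2\to1$ and leaves the model with no edges unchanged. The triangle inequality completes the proof. ∎

*The last claim of Remark 1.* Start from the model with no edges. Add $(g_z,-g_x)/\{f_0(x)f_0(z)\}$ to the drift of $(x,z)$, where $g\ne0$ is smooth and compactly supported in the open square. This changes only the growth rates, keeps them bounded, and makes each depend on the other node. The added flux $(g_z,-g_x)$ has zero divergence. By the superposition principle, the modified model has a solution with the same product law at every time.
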